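# Capacity limits and depot consistency together: Approximation thresholds for multi-depot routing with fixed capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-depot split-delivery vehicle routing problem (MDSDVRP), every vehicle must respect a capacity $Q$ and return to its own depot. We consider an unlimited fleet and costs that satisfy the triangle inequality. Either requirement alone admits a constant-factor approximation, even for asymmetric costs. We prove that their combination does not, unless P = NP. For asymmetric costs, every $\varepsilon>0$ and every sufficiently large fixed $Q$, approximation within $(1-\varepsilon)\ln Q$ is NP-hard, while LP rounding achieves $1+\ln Q$. The hardness holds for unit demands and a number of depots bounded in terms of $Q$ and $\varepsilon$. For symmetric costs and arbitrarily many depots, we prove that approximation within $1+\ln 2-\varepsilon$ is NP-hard. For fixed $Q$, the ratio $1+\ln 2$ is achieved on the unit-demand instances in which every customer has a depot as a nearest node, and this class contains our hard instances. Unless NP = coNP, the same factors limit all lower bounds with short, efficiently checkable certificates.

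**Keywords:** vehicle routing, multi-depot, split delivery, depot consistency, hardness of approximation

## 1 Introduction

Gouveia, Leitner and Ruthmair (2023) developed the first exact algorithm for the MDSDVRP. Their formulation has one group of constraints for vehicle capacities and another for *depot consistency*, the rule that a vehicle ends where it started. They strengthen the two groups separately and show that the result is still a relaxation. Their work belongs to a long search for good depot-consistency constraints, which includes Bektaş et al. (2017) and uit het Broek et al. (2021) for asymmetric costs. This raises a basic question. Does depot consistency make capacitated routing intrinsically harder, or have the right constraints and algorithms simply not been found?

Known approximation results do not decide this question. For symmetric costs and an unlimited fleet, constant ratios are due to Li and Simchi-Levi (1990) and Harks et al. (2013). They were improved by Zhao and Xiao (2023, 2026) and, for unit demands, by Friggstad and Mömke (2025). For asymmetric costs, the single-depot problem has a constant ratio, obtained by partitioning the tour of Svensson et al. (2020). Christalla and Traub (2026) recently obtained a constant ratio for asymmetric multi-depot routing without capacities.

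The known lower bounds are much weaker. The problem is APX-hard already for one depot and $Q=3$ (Asano et al., 1997). The explicit bounds inherited from the traveling salesman problem (TSP) are close to one, for example $75/74$ for asymmetric costs (Karpinski et al., 2015). The bound $3/2$ of Golden and Wong (1981) needs unsplittable demands of different sizes. To our knowledge, a constant ratio for the asymmetric MDSDVRP had not been ruled out.

An instance has depots $D$, customers $C$ with demands $q_i\in\mathbb N$, and a capacity $Q\in\mathbb N$. Costs $c_{ij}\ge0$ on $D\cup C$ satisfy the triangle inequality and need not be symmetric. A route leaves a depot, delivers at most $Q$ units to customers, and returns to that depot. A demand may be divided among routes. We seek routes of minimum total cost that meet all demands. The fleet is unlimited throughout. Our hardness results therefore also hold when a fleet limit is part of the input.

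### 1.1 Scientific contribution and outline

We show that the interaction of the two requirements is a source of hardness in its own right.

- For asymmetric costs and fixed $Q$, the best polynomial-time ratio is $(1+o(1))\ln Q$ as $Q\to\infty$, unless P = NP. The lower bound needs only unit demands and a constant number of depots, where the constant depends on $Q$ and the accuracy.
- For symmetric costs and arbitrarily many depots, every ratio below $1+\ln2\approx1.693$ is NP-hard. This is one case of a family of matching bounds $1+\ln\gamma$ for large fixed $Q$. Here $\gamma\ge2$ limits the relative cost of single-customer routes in a unit-demand instance.
- Both hardness results persist if the algorithm may use vehicles of any larger fixed capacity.
- In the same settings, the set-covering relaxation has asymptotically the best worst-case ratio among all efficiently certifiable bounds, unless NP = coNP. Relaxations that treat the two requirements separately are unconditionally much weaker for asymmetric costs.

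| Instances | Capacity only | Depot consistency only | Both: achievable | Both: NP-hard |
|---|---|---|---|---|
| asymmetric | $O(1)$ | $O(1)$ | $1+\ln Q$ | $(1-\varepsilon)\ln Q$ |
| symmetric, unit demands, a depot is nearest to each customer | $3/2+2/Q$ | $5/3$ | $1+\ln2$ | $1+\ln 2-\varepsilon$ |

Table 1: Approximation ratios. The last two columns assume fixed $Q$, which must be sufficiently large in the last column.

The last column is the main contribution. The upper bounds use standard tools and appear in Section 2. Section 3 states the covering theorem behind both reductions, and Section 4 applies it to routing. Section 5 treats formulations and Section 6 concludes. All proofs are in the appendix.

### 1.2 Solution properties

Let $\mathrm{OPT}$ be the optimal cost. Let $\rho_i=\min_{d\in D}(c_{di}+c_{id})$ be the cost of a single-customer route to $i$. We use three elementary facts, the second of which is the radial bound of Haimovich and Rinnooy Kan (1985).

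**Property 1.** *Some optimal solution has integral deliveries. For unit demands, some optimal solution visits every customer exactly once.*

**Property 2.** $\sum_{i\in C}q_i\rho_i/Q\le \mathrm{OPT}$.

**Property 3.** *For unit demands, some optimal solution uses only routes of cost at most $Q\max_i\rho_i$.*

### 1.3 Notation

We write $\mathrm{OPT}_{Q'}$ for the optimum when the capacity is changed to $Q'$. For rational $\gamma\ge2$, a *$\gamma$-instance* has unit demands and satisfies
$$\rho_i\le\gamma\, c_{ji}\qquad\forall i\in C,\ \forall j\in (D\cup C)\setminus\{i\}.$$
A symmetric unit-demand instance is a 2-instance exactly when every customer has a depot as a nearest node.

The costs *induced* by a digraph with arc lengths, *capped at* $b$, are $c_{ij}=\min\{\mathrm{dist}(i,j),b\}$. They satisfy the triangle inequality. A route of cost below $b$ expands to a closed walk of the same length in the digraph. This walk may pass through other depots and customers.

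## 2 Basic model and problem variants

For unit demands, let $\mathcal R$ be the set of routes with at most $Q$ customers, and let $c_R$ be the cost of $R\in\mathcal R$. The set-covering relaxation is
$$z_{\rm SC}=\min\Big\{\sum_{R\in\mathcal R}c_R\lambda_R:\ \sum_{R\ni i}\lambda_R\ge1\ \ \forall i\in C,\ \ \lambda\ge0\Big\}.\tag{1}$$
It has polynomial size for fixed $Q$. We sample routes from a solution of (1) and serve the remaining customers by single-customer routes. Partial sampling of this kind was used by Friggstad et al. (2022) and Zhao and Xiao (2023). A logarithmic ratio for unit demands also follows from Chvátal (1979).

**Theorem 1.** *For fixed $Q$, the MDSDVRP has a polynomial-time $(1+\ln Q)$-approximation. For unit demands, a solution of cost at most $(1+\ln Q)z_{\rm SC}$ can be found in polynomial time. For $\gamma$-instances, so can one of cost at most $(1+\ln\gamma)z_{\rm SC}$.*

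### 2.1 Problem variants

Dropping depot consistency gives the *free-return problem*, in which a route may end at any depot. Dropping the capacity gives the *multi-depot TSP (MDTSP)*. Part (a) of the next theorem collects known results.

**Theorem 2.** *The following ratios are achievable in polynomial time, with $Q$ part of the input.*

*(a) For asymmetric costs, the free-return problem and the MDTSP have constant ratios.*

*(b) On symmetric 2-instances, the free-return problem has ratio $3/2+2/Q$ and the MDTSP has ratio $5/3$.*

## 3 Covering problems without short cycles

Our reductions turn the elements of a set system into customers and each set into a ring through its elements. A vehicle can change rings at any common customer, so a cheap *path* may combine parts of many sets. If the system has no short cycles, however, a cheap *closed* walk has little freedom. Depot consistency forces walks to be closed, and the capacity keeps them cheap by Property 3.

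We therefore need a hard covering problem without short cycles. To obtain the leading constant in $\ln Q$, its sets must have size not much larger than $e^T$ when the hardness factor is $T$.

A *system* consists of elements $U$, partitioned into *layers* $U_1,\dots,U_M$, and an indexed family $\mathcal S$ of subsets of $U$. Its *incidence graph* joins each set to its elements. The system is *$g$-acyclic* if this graph has no cycle with at most $2g$ edges.

A *folding* $\psi$ of one system to another maps sets to sets and elements to elements of the same layer. It must preserve incidence and be injective on the neighbors of every node of the incidence graph. A folding maps a cycle to a closed walk that never immediately reverses an edge, and no such walk exists in a forest. Hence a system that folds to a $g$-acyclic system is itself $g$-acyclic.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is a constant $L_\varepsilon$ with the following property. Fix $T\ge1$ and integers $M\ge1$ and $L\ge L_\varepsilon e^{(1+\varepsilon)T}$. Then there is an integer $\Delta$ such that, for every $g\ge2$, there is a finite $g$-acyclic system $\mathcal T$, whose incidence graph has degrees at most $\Delta$, for which the following problem is NP-hard.*

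*The input is an integer $k\ge1$, a system $(U,\mathcal S)$ with $M$ layers, and a folding $\psi$ of it to $\mathcal T$. Every element lies in some set, and every set has at most $L$ elements in each layer. The task is to distinguish two cases.*

- ***Yes:** some $k$ sets cover $U$.*
- ***No:** for every $t\in[0,T]$, every family of $tk$ sets leaves at least $(1-\varepsilon)e^{-(1+\varepsilon)t}kL$ elements of each layer uncovered.*

We call $\mathcal T$ the *template*. It does not depend on the input, and $\Delta$ does not depend on $g$.

Several ingredients of the proof are known. The covering gadget follows Feige (1998), and the coverage profile $e^{-t}$ appears in Feige et al. (2004). Trevisan (2001) used sampling to obtain hardness for sets of bounded size. Removing the few short cycles of a sparse random structure goes back to Erdős (1959); see Kun (2013) and Guruswami and Lee (2017) for related hardness reductions. We carry out sampling and cycle removal together on a template of constant size. This keeps the sets small and the reduction deterministic. It will also bound the number of depots.

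## 4 Hardness of depot consistency

### 4.1 Asymmetric costs

In the first reduction, rings are one-way and there is one depot per element of the template.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $Q_0$ such that, for all fixed $Q'\ge Q\ge Q_0$, there is a constant $p$ for which the following holds. Given a number $Z$ and an asymmetric unit-demand instance with at most $p$ depots, it is NP-hard to distinguish*
$$\mathrm{OPT}_Q\le Z\qquad\text{from}\qquad \mathrm{OPT}_{Q'}>(1-\varepsilon)\ln Q\cdot Z.$$

Theorems 1 and 4 together give the threshold.

**Corollary 1.** *Assume P $\ne$ NP. The best polynomial-time ratio for the asymmetric MDSDVRP with fixed capacity $Q$ is $(1+o(1))\ln Q$ as $Q\to\infty$. No algorithm has a constant ratio, even if the exponent of its running time may depend on both $Q$ and $|D|$.*

By Theorem 2(a), removing either requirement restores a constant ratio.

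### 4.2 Symmetric costs and bounded asymmetry

In the second reduction, rings may be traversed backwards at $\gamma-1$ times the forward cost, and each customer has its own depot. Using $tk$ whole rings then costs about $t+\gamma e^{-t}$ per customer, which is at least $1+\ln\gamma$. Guha and Khuller (1999) used a similar balance for facility location.

**Theorem 5.** *For every rational $\gamma\ge2$ and every $\varepsilon\in(0,1)$ there is $Q_0$ such that the following holds for all fixed $Q'\ge Q\ge Q_0$. Given a number $Z$ and a $\gamma$-instance with $c_{ji}\le(\gamma-1)c_{ij}$ for all $i,j$, it is NP-hard to distinguish*
$$\mathrm{OPT}_Q\le Z\qquad\text{from}\qquad \mathrm{OPT}_{Q'}>(1-\varepsilon)(1+\ln\gamma)Z.$$

For $\gamma=2$ the costs are symmetric, as in Gouveia et al. (2023).

**Corollary 2.** *For every $\varepsilon>0$ and every sufficiently large fixed $Q$, the symmetric MDSDVRP with arbitrarily many depots is NP-hard to approximate within $1+\ln2-\varepsilon$. This holds already on 2-instances, where the ratio $1+\ln 2$ is achievable.*

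Since $5/3<1+\ln2$, Theorem 2(b) shows that on these instances, too, the combined problem is strictly harder than either variant, unless P = NP. All hard instances have unit demands. Theorems 4 and 5 thus also apply to multi-depot routing without split deliveries.

## 5 Consequences for formulations

Call a scheme for lower bounds *certifiable* if each bound it produces has a certificate of polynomial size that can be checked in polynomial time. One example is a linear relaxation with polynomially many variables whose inequalities have short, checkable proofs of validity. A basic dual solution then gives a certificate, even if separation is NP-hard. Branch-and-cut trees of polynomial size over such relaxations are another example.

**Corollary 3.** *Assume NP $\ne$ coNP, let $\varepsilon\in(0,1)$, and fix a sufficiently large $Q$. No certifiable scheme gives a bound within a factor $(1-\varepsilon)\ln Q$ of $\mathrm{OPT}$ on all asymmetric unit-demand instances. None gives a bound within a factor $(1-\varepsilon)(1+\ln2)$ on all symmetric 2-instances.*

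By Theorem 1, relaxation (1) meets both limits up to lower-order terms. Its columns impose capacity and depot consistency jointly. The next result shows what is lost by imposing them separately, even if each is described perfectly.

**Theorem 6.** *Let $Q$ be even and $\gamma\ge2$. There are a unit-demand instance with $c_{ji}\le(\gamma-1)c_{ij}$ and an arc vector $x$ of cost at most $(1/\gamma+2/Q)\,\mathrm{OPT}$ such that $x$ is both a convex combination of free-return solutions and a convex combination of MDTSP solutions.*

Consider a linear relaxation in arc or edge variables in which every inequality is valid for at least one of the two variants. The capacity, path-elimination and path-forcing constraints of Gouveia et al. (2023) are of this kind. Its worst-case ratio is at least $2Q/(Q+4)$ for symmetric costs. For asymmetric costs it is at least $Q/2$, compared with at most $1+\ln Q$ for (1).

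## 6 Conclusions

Depot consistency changes the approximability of capacitated routing. For asymmetric costs and fixed capacity, it raises the best ratio from a constant to $(1+o(1))\ln Q$, unless P = NP. On symmetric 2-instances, the threshold tends to $1+\ln2$ as the fixed capacity grows.

These are worst-case results, and the constants $Q_0$ and $p$ are large. We have not determined the threshold for general symmetric instances, for which $1+\ln2$ is only a lower bound. We also leave open the best asymmetric ratio as a function of $|D|$, and whether $O(\log Q)$ is achievable when $Q$ is part of the input.

## Appendix A: Proofs

### A.1 Proofs of Section 1.2 (solution properties)

*Proof of Properties 1–3.* For fixed routes, choosing deliveries is a flow problem with integral data, so it has an integral solution. Visits without a delivery can then be skipped. This proves Property 1.

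A route $R$ that delivers $f_i$ units to customer $i$ satisfies $c_R\ge\max_{i\in R}\rho_i\ge\sum_i f_i\rho_i/Q$. Summing over routes proves Property 2.

For unit demands, Property 1 gives an optimal solution with at most $Q$ customers per route. A route costing more than $Q\max_i\rho_i$ could be replaced by cheaper single-customer routes. This proves Property 3. □

### A.2 Proofs of Section 2 (upper bounds)

*Proof of Theorem 1.* First assume unit demands. Let $\lambda$ solve (1) and let $t\ge0$. Select each route $R$ independently with probability $1-e^{-t\lambda_R}\le t\lambda_R$. Each customer is missed with probability at most $e^{-t}$, in which case it receives a single-customer route. The expected cost is at most
$$t\,z_{\rm SC}+e^{-t}\sum_i\rho_i.\tag{2}$$
The method of conditional expectations finds a solution of at most this cost.

Every $R\in\mathcal R$ satisfies $\sum_{i\in R}\rho_i\le Qc_R$, so $\sum_i\rho_i\le Qz_{\rm SC}$. In a $\gamma$-instance, charging each customer to its entering arc gives $\sum_{i\in R}\rho_i\le\gamma c_R$, so $\sum_i\rho_i\le\gamma z_{\rm SC}$. Take $t=\ln Q$ and $t=\ln\gamma$, respectively.

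For general demands, send $\lfloor q_i/Q\rfloor$ full single-customer routes to $i$, recorded with their multiplicity. Replace the remaining demand by fewer than $Q$ co-located unit customers. The resulting instance has $z_{\rm SC}\le\mathrm{OPT}$ by Property 1. By (2) with $t=\ln Q$, the total cost is at most $\ln Q\cdot\mathrm{OPT}+\sum_iq_i\rho_i/Q$. Property 2 completes the proof. □

*Proof of Theorem 2.* (a) The MDTSP result is Theorem 1.6 of Christalla and Traub (2026), which gives ratio $12+2\sqrt2+\varepsilon$.

For free return, follow Li and Simchi-Levi (1990). Merge the depots into a node $0$ with $c_{0i}=\min_dc_{di}$ and $c_{i0}=\min_dc_{id}$, and take shortest-path costs. Compute an $\alpha$-approximate tour, where $\alpha$ is constant by Svensson et al. (2020). List the demand units along it and cut after every $Q$th unit, with a uniformly random offset. At a cut at customer $i$, insert a detour from $i$ to $0$ and back. Splitting the walk at its visits to $0$ gives feasible free-return routes.

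The expected detour cost is at most $\sum_iq_i(c_{0i}+c_{i0})/Q$. This sum and the optimal tour cost are both at most the free-return optimum. Only $O(|C|)$ offsets need to be compared, so we obtain ratio $\alpha+1$.

(b) Put $r_i=\rho_i/2$. Every edge at customer $i$ costs at least $r_i$, so every free-return solution costs at least $\sum_ir_i$. The detours above therefore cost at most $2/Q$ times the optimum, and $\alpha=3/2$ is available (Christofides, 1976).

For the MDTSP, partition $C$ into singletons of weight $2r_i$ and cycles on at least three customers, weighted by $5/3$ times their length. Minimizing the weight is a 2-factor problem with loops and is solvable in polynomial time. Each cycle has length at least three times its smallest $r_i$. Connecting it to a depot thus adds at most $2/3$ of its length, so we obtain a solution costing at most the minimum weight.

Conversely, consider an optimal MDTSP solution. A route with one customer gives a singleton, and a route with at least three gives a cycle by skipping the depot. A route with two customers $i,j$ costs at least
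$$r_i+r_j+\max\{r_i,r_j\}\ge\tfrac34(2r_i+2r_j)$$
and gives two singletons. Hence the minimum weight is at most $5/3$ times the optimum. □

### A.3 Proofs of Section 3 (covering without short cycles)

A *label cover* instance is a simple bipartite graph with sides $A$ and $B$, whose nodes have degrees $\nu_A$ and $\nu_B$, respectively. It has alphabets $\Sigma,\Gamma$ and a surjection $\pi_{ab}:\Sigma\to\Gamma$ for each edge $ab$. A labeling $\sigma$ assigns labels from $\Sigma$ to $A$ and from $\Gamma$ to $B$. It satisfies $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$.

We use the following standard result. It follows by applying parallel repetition (Raz, 1998) to the clause–variable game of the gap problem 3SAT-5 (Arora et al., 1998; Feige, 1998).

**Label cover theorem.** *There is a constant $\kappa$ such that, for every $\eta\in(0,1/2)$, there are fixed $\nu_A,\nu_B,|\Sigma|,|\Gamma|\le\eta^{-\kappa}$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges (yes) from those in which every labeling satisfies at most an $\eta$ fraction (no).*

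**Parameters.** Given $\varepsilon$ and $T$, put
$$h=\lceil8/\varepsilon\rceil,\qquad\delta=1/h,\qquad\beta=(1-\delta)^{-2},\qquad\eta=\frac1{4h^7T^2},\qquad\theta=\delta e^{-\beta T}.$$
Then $\beta\le1+3\delta\le1+\varepsilon/2$. Use label cover with this $\eta$, and let $\mu=\lfloor L/((1+2\delta)\nu_A)\rfloor$.

For fixed $\varepsilon$, the product $\nu_A|\Sigma|$ is bounded by a polynomial in $T$, whereas $Le^{-\beta T}\ge L_\varepsilon e^{\varepsilon T/2}$. We can therefore choose $L_\varepsilon$, independently of $T$, so that
$$\mu\ge6h^3|\Sigma|/\theta.\tag{3}$$
In particular $\delta\mu\ge1$, which gives
$$(1-3\delta)L\le\nu_A\mu\le L/(1+2\delta).\tag{4}$$

**Patterns.** For $b\in B$, choose neighbors $a_1,\dots,a_h$ of $b$ and a map $\zeta:\Gamma\to\{1,\dots,h\}$, all uniformly and independently. The resulting *pattern* is
$$P=\{(a,s):\ a\text{ is a neighbor of }b,\ s\in\Sigma,\ a_{\zeta(\pi_{ab}(s))}=a\}.$$
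It has at most $h|\Sigma|$ pairs, and it is nonempty by surjectivity. For each neighbor $a$ and each $s$, it contains $(a,s)$ with probability $1/\nu_B$. If $\sigma$ satisfies all edges, then $P$ contains $(a,\sigma(a))$ for $a=a_{\zeta(\sigma(b))}$.

**Lemma 1.** *In a no-instance, let numbers $p_{as}\in[0,1]$ satisfy $\sum_{a,s}p_{as}=t|A|$ with $t\le T$. For a uniform $b\in B$ and a random pattern $P$ of $b$,*
$$\mathbb E\prod_{(a,s)\in P}(1-p_{as})\ge(1-\delta)e^{-\beta t}.$$

*Proof.* Form lists $Y_a\subseteq\Sigma$ by including each $s$ independently with probability $p_{as}$. The left-hand side is the probability that $P$ contains no pair $(a,s)$ with $s\in Y_a$. This event says that $\zeta$ avoids the value $j$ on $\pi_{a_jb}(Y_{a_j})$, for every $j$.

Let $G$ be the event that these $h$ projected lists are pairwise disjoint, and put $X=\sum_j|Y_{a_j}|$. Neither depends on $\zeta$. Each $a_j$ is uniform on $A$, so $\mathbb EX=ht$. When $G$ holds, the avoidance probability over $\zeta$ is at least $(1-\delta)^X$.

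We claim that $\Pr[G]\ge1-\delta$. Put $H=2h^2T$. By Markov's inequality, some $Y_{a_j}$ has more than $H$ members with probability at most $hT/H=\delta/2$.

Now fix all lists. Label each $a$ by a random member of $Y_a$. Independently, label each $b$ by projecting a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. Let $\xi$ be the probability that $Y_{a_1}$ and $Y_{a_2}$ both have size at most $H$ and have intersecting projections. The labeling satisfies an expected fraction of at least $\xi/H^2$ of the edges, so $\xi\le H^2\eta$. Summing over all pairs of positions gives at most $h^2H^2\eta/2=\delta/2$. This proves the claim.

It follows that $\mathbb E[X\mid G]\le ht/(1-\delta)$. By Jensen's inequality, the avoidance probability is at least
$$\Pr[G]\,(1-\delta)^{\mathbb E[X\mid G]}\ge(1-\delta)(1-\delta)^{ht/(1-\delta)}\ge(1-\delta)e^{-\beta t}.$$
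The last step uses $\ln(1-\delta)\ge-\delta/(1-\delta)$. □

**The template.** Fix a palette of $\nu_A\nu_B$ colors. A *star* consists of a center color and $\nu_B$ distinct neighbor colors, each carrying a surjection $\Sigma\to\Gamma$. A *type* is a star together with a layer in $\{1,\dots,M\}$. The number of types does not depend on $g$. Random patterns of a type are defined as above, with neighbor colors in place of neighbors.

Let $N$ be a large integer and put $n=\mu\nu_BN$. The template has a set $(\chi,s,i)$ for each color $\chi$, each $s\in\Sigma$ and each $i\in\{1,\dots,N\}$. For every type, generate $n$ independent elements in its layer as follows. Draw a pattern $P$. For each $(\chi,s)\in P$, draw an independent uniform index $i$ and put the element into $(\chi,s,i)$.

For a family $\mathcal A$ of template sets, let $\varphi_\tau(\mathcal A)$ be the probability that a random element of type $\tau$ lies in no member of $\mathcal A$.

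**Lemma 2.** *For sufficiently large $N$, some outcome has the following properties after deletion of suitable elements.*

1. *The system is $g$-acyclic.*
2. *Every set has at most $(1+2\delta)\mu$ elements of each type.*
3. *For all $\tau$ and $\mathcal A$, at least $((1-\delta)\varphi_\tau(\mathcal A)-3\theta)n$ elements of type $\tau$ are not covered by $\mathcal A$.*

*Proof.* We consider three events.

First, we require that before deletion at least $((1-\delta)\varphi_\tau(\mathcal A)-\theta)n$ elements of type $\tau$ are uncovered, for all $\tau$ and $\mathcal A$. This is automatic if $\varphi_\tau(\mathcal A)\le\theta$. Otherwise, the Chernoff bound and (3) give a failure probability of at most
$$e^{-\delta^2\theta n/2}\le e^{-\nu_B|\Sigma|N}.$$
Only $\nu_B|\Sigma|N$ sets matter for a given type, so there are $2^{\nu_B|\Sigma|N}$ families to consider. The requirement holds with probability tending to one as $N\to\infty$.

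Second, we require at most $\theta n$ cycles with at most $2g$ edges in the incidence graph. An element lies in two given distinct sets with probability at most $N^{-2}$. There are $O(N^{2\ell})$ potential cycles with $2\ell$ edges, and each is present with probability at most $N^{-2\ell}$. The expected number of short cycles is thus bounded independently of $N$. By Markov's inequality, this requirement also holds with probability tending to one.

Third, call an element *crowded* if one of its sets contains at least $(1+\delta)\mu$ other elements of its type. Each such other element lies in that set independently with probability $1/(\nu_BN)=\mu/n$. By the Chernoff bound and (3), an element is crowded with probability at most
$$h|\Sigma|e^{-\delta^2\mu/3}\le3h^3|\Sigma|/\mu\le\theta/2.$$
Each type therefore has at most $\theta n$ crowded elements with probability at least $1/2$. Types are independent, so this holds for all types with probability at least a positive constant independent of $N$.

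For large $N$, all three events occur together with positive probability. Delete every crowded element and one element of every short cycle. Each type loses at most $2\theta n$ elements, which gives statements 1 and 3. Statement 2 follows from $(1+\delta)\mu+1\le(1+2\delta)\mu$. □

*Proof of Theorem 3.* Let $\mathcal T$ be the system from Lemma 2. It depends only on the fixed parameters, so it can be built into the reduction. Its elements lie in at most $h|\Sigma|$ sets. Its sets have at most $2\mu$ elements per type. This gives a degree bound $\Delta$ that does not depend on $g$.

Given a label cover instance, greedily choose a coloring $\chi$ of $A\cup B$ from the palette so that distinct nodes with a common neighbor have different colors. Each $b\in B$ then determines a star. We construct the system as follows.

- Create a set $(a,s,i)$ for all $a\in A$, $s\in\Sigma$ and $i\le N$.
- Create an element $(b,e)$ for each $b\in B$ and each template element $e$ whose type has the star of $b$. Its layer is that of $e$.
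- Put $(b,e)$ into $(a,s,i)$ exactly when $ab$ is an edge and $e$ lies in $(\chi(a),s,i)$.

Set $k=|A|N$. The construction takes polynomial time.

Define $\psi(b,e)=e$ and $\psi(a,s,i)=(\chi(a),s,i)$. The neighbors of $b$ have distinct colors, so $\psi$ is injective on the sets containing $(b,e)$. The neighbors of $a$ have distinct colors and hence distinct stars, so $\psi$ is injective on the elements of $(a,s,i)$. Thus $\psi$ is a folding. Every element lies in a set because patterns are nonempty. Every set has at most $\nu_A(1+2\delta)\mu\le L$ elements per layer.

If $\sigma$ satisfies all edges, then every pattern contains a pair $(a,\sigma(a))$. The $k$ sets $(a,\sigma(a),i)$ therefore cover all elements.

In a no-instance, take a family of $tk$ sets with $t\le T$. Let $p_{as}$ be the fraction of indices $i$ for which $(a,s,i)$ is chosen, so that $\sum p_{as}=t|A|$. Fix a layer. For each $b$, apply statement 3 of Lemma 2 to the images of the chosen sets at the neighbors of $b$. Since the indices of a random element are independent, the relevant value of $\varphi_\tau$ is $\mathbb E_P\prod_{(a,s)\in P}(1-p_{as})$.

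Now sum over $b$. Using $|B|n=\nu_A\mu k$, Lemma 1, (4) and $\theta\le\delta e^{-\beta t}$, the number of uncovered elements in the layer is at least
$$\big((1-\delta)^2e^{-\beta t}-3\theta\big)\nu_A\mu k\ \ge\ (1-5\delta)(1-3\delta)e^{-\beta t}kL\ \ge\ (1-\varepsilon)e^{-(1+\varepsilon)t}kL.\qquad\square$$

### A.4 Proofs of Section 4.1 (asymmetric costs)

Put $M=\lceil18/\varepsilon\rceil$, $L=\lfloor Q/M\rfloor$ and $T=(1-\varepsilon/2)\ln Q$. Since $(1+\varepsilon/3)(1-\varepsilon/2)<1$, Theorem 3 applies with accuracy $\varepsilon/3$ for all sufficiently large $Q$. It provides $\Delta$, after which we choose $g=2Q'\Delta^2$.

Greedily assign a number $f(e)\in\{0,\dots,\Delta^2-1\}$ to each template element, with distinct numbers for elements in a common set. Give an element $e$ of layer $r$ the *position* $r-1+f(e)/\Delta^2$ on the circle $\mathbb R/M\mathbb Z$. Each $u\in U$ inherits the position of $\psi(u)$. Distinct elements of a set $S\in\mathcal S$ then have distinct positions.

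The customers are the elements of $U$, with unit demands. We build a digraph with two kinds of arcs.

- For each set $S$ with at least two elements, add a directed *ring* through its elements in clockwise order. Arc lengths are clockwise distances. Each arc has length at least $\Delta^{-2}$, and the ring has length $M$.
- For each template element $e$, add a depot $d_e$. Join every customer $u$ to $d_{\psi(u)}$ by an arc of length 1 in each direction.

Use the induced costs, capped at $2Q'+1$. The number $p$ of depots depends only on $\varepsilon$, $Q$ and $Q'$.

**Lemma 3.** *Let $W$ be a closed walk from a depot, of length $c(W)\le2Q'$. The customers on $W$ can be covered by at most $(1+4/M)\,c(W)$ sets of the form $S\cap U_r$ with $S\in\mathcal S$.*

*Proof.* The depot visits divide $W$ into $J$ *stretches* that contain only customers. If $w$ is the total length of the ring arcs on $W$, then $c(W)=2J+w$. A *run* is a maximal nonempty sequence of consecutive arcs of a stretch that belong to the same ring. A *junction* is a point at which two runs of one stretch meet. We first show that there are at most $2w/M$ junctions.

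Map a run from $u$ to $v$ on the ring of $S$ to the two-edge walk $\psi(u),\psi(S),\psi(v)$ in the incidence graph of $\mathcal T$. The customers immediately before and after a depot visit have the same image. Since $W$ returns to its initial depot, these two-edge walks join into a closed walk. There are at most $2Q'\Delta^2=g$ runs, so this walk has at most $2g$ edges. Its edges therefore form a tree. Root the tree at the starting element.

For a set node $X$ of the tree, a *sojourn* at $X$ starts with a step from its parent to $X$ and ends with the next step from $X$ to its parent. Whenever the walk leaves $X$ for a child, it comes back from that child. Thus, within one sojourn, each run mapped to $X$ starts at the position where the previous such run ended. The first starts at the position of the parent, and the last ends there. Their total length is therefore a positive multiple of $M$. Each run is counted in exactly one sojourn in this way, so there are at most $w/M$ sojourns.

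At a junction, two distinct sets contain the same customer $u$. Their images are distinct because $\psi$ is a folding. At most one of these images is the parent of $\psi(u)$. Hence a sojourn ends or starts at this junction. This gives the bound $2w/M$.

Call each run, and each stretch without arcs, a *piece*. There are at most $J+2w/M$ pieces. The customers of a piece of length $\ell$ lie in one set $S$ and in at most $\ell+2$ layers. Summing over pieces, the number of sets $S\cap U_r$ needed is at most
$$w+2(J+2w/M)\le(1+4/M)\,c(W).\qquad\square$$

*Proof of Theorem 4.* Let $Z=k(M+2)$. In the yes case, assign each customer to one of the $k$ covering sets that contains it. Each set has at most $ML\le Q$ elements. It can be served by leaving the depot of one of its elements, following its ring if it has one, and returning. Hence $\mathrm{OPT}_Q\le Z$.

In the no case, every $\rho_i$ is at most 2. By Property 3, some optimal solution for capacity $Q'$ has only routes of cost at most $2Q'$. Expand them to closed walks and apply Lemma 3. Covering a single layer requires more than $Tk$ sets, so $(1+4/M)\,\mathrm{OPT}_{Q'}>MTk$. Therefore
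$$\frac{\mathrm{OPT}_{Q'}}Z>\frac T{(1+2/M)(1+4/M)}\ge\Big(1-\frac6M\Big)T\ge\Big(1-\frac\varepsilon3\Big)\Big(1-\frac\varepsilon2\Big)\ln Q>(1-\varepsilon)\ln Q.\qquad\square$$

### A.5 Proofs of Section 4.2 (symmetric costs and bounded asymmetry)

Apply Theorem 3 with accuracy $\varepsilon/2$, $M=1$, $T=1+\ln\gamma$, $L=Q$ and $g=\lceil\gamma Q'\rceil$. This is possible for large $Q$. We also require $Q\ge2\gamma/\varepsilon$.

The customers are again the elements of $U$. For each set $S$ with at least two elements, add a ring of $|S|$ edges through its elements, oriented cyclically. One edge has forward length $L-|S|+1$ and the others have forward length 1. The ring thus has forward length $L$. For each customer $u$, add a private depot $d_u$ and an edge of forward length 1 from $d_u$ to $u$.

Every edge can be traversed backwards at $\gamma-1$ times its forward length. Use the induced costs, capped at $\gamma Q'+1$. All costs between distinct nodes are at least 1, every $\rho_u$ is at most $\gamma$, and $c_{ji}\le(\gamma-1)c_{ij}$. We thus have a $\gamma$-instance of the required kind.

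For $\mathcal A\subseteq\mathcal S$, let $\mathrm{unc}(\mathcal A)$ be the number of elements that $\mathcal A$ does not cover.

**Lemma 4.** $\displaystyle\mathrm{OPT}_{Q'}\ge\min_{\mathcal A\subseteq\mathcal S}\big(L|\mathcal A|+\gamma\,\mathrm{unc}(\mathcal A)\big)$.

*Proof.* We first show that every cycle with at most $g$ edges in the underlying undirected multigraph is a ring. Depot edges lie on no cycle. If a cycle uses several rings, divide it into maximal paths within one ring. Their endpoints are distinct, and consecutive paths belong to distinct sets. This gives a closed walk in the incidence graph with at most $2g$ edges and no immediate reversal, which is impossible.

By Property 3, take an optimal solution whose routes cost at most $\gamma Q'$. Expand a route to a closed walk $W$. It has at most $g$ edges. Let $\mathcal A_W$ consist of the sets whose whole ring lies in the support of $W$. These rings are edge-disjoint, and each contributes at least $L$ to the length of $W$. Every other edge is a bridge of the support. It is traversed in both directions and contributes at least $\gamma$.

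Root a spanning tree of the support at the depot of $W$. If a customer on $W$ is not covered by $\mathcal A_W$, its parent edge lies on none of these rings and is therefore a bridge. Distinct customers have distinct parent edges. Hence the length of $W$ is at least $L|\mathcal A_W|$ plus $\gamma$ for each such customer. Sum over the routes and take $\mathcal A=\bigcup_W\mathcal A_W$. □

*Proof of Theorem 5.* Let $Z=k(L+\gamma)\le(1+\varepsilon/2)kL$. In the yes case, one route for each of the $k$ covering sets gives $\mathrm{OPT}_Q\le Z$.

In the no case, let $\mathcal A$ attain the minimum in Lemma 4, and put $t=|\mathcal A|/k$. If $t>T$, then $\mathrm{OPT}_{Q'}\ge(1+\ln\gamma)kL$. Otherwise put $s=(1+\varepsilon/2)t$, so that $t\ge(1-\varepsilon/2)s$. Theorem 3 gives
$$\frac{\mathrm{OPT}_{Q'}}{kL}\ge t+\Big(1-\frac\varepsilon2\Big)\gamma e^{-s}\ge\Big(1-\frac\varepsilon2\Big)(s+\gamma e^{-s})\ge\Big(1-\frac\varepsilon2\Big)(1+\ln\gamma).$$
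The theorem follows from $(1-\varepsilon/2)/(1+\varepsilon/2)>1-\varepsilon$. □

### A.6 Proofs of Section 5 (formulations)

*Proof of Corollary 3.* Apply Theorem 4, or Theorem 5 with $\gamma=2$, with $Q'=Q$. A scheme with the stated ratio would certify a bound above $Z$ on every no-instance. No such certificate exists for a yes-instance. An NP-complete problem would thus belong to coNP. □

*Proof of Theorem 6.* Let $m=Q/2$, and let $n>\gamma Q$ be a multiple of $m$. Arrange $n$ sites on a ring whose edges have forward length 1 and backward length $\gamma-1$. Site $i$ holds two co-located customers $a_i,b_i$. It has a private depot $d_i$, with length 1 towards the site and $\gamma-1$ back. Use shortest-path costs and read indices modulo $n$.

By Property 3, some optimal solution has only routes of cost at most $\gamma Q<n$. Their supports omit a ring edge and are therefore trees. Each route pays $\gamma$ for the parent edge of every site it visits, so $\mathrm{OPT}\ge\gamma n$.

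Choose $\omega\in[0,1/m]$ with $\omega+(1-\omega)/n=1/m$. For every $i$, set
$$x_{a_ib_i}=1,\qquad x_{b_ia_{i+1}}=1-\tfrac1m,\qquad x_{d_ia_i}=\tfrac1m,\qquad x_{b_id_i}=\omega,\qquad x_{b_id_{i+1}}=\tfrac1m-\omega,$$
and let all other entries be zero. The cost of $x$ is at most $n(1+\gamma/m)\le(1/\gamma+2/Q)\,\mathrm{OPT}$.

For the MDTSP, with probability $\omega$ serve every site from its own depot. Otherwise, serve all sites by one forward route from a uniformly random depot. The expected arc vector is $x$.

For free return, cut the ring into blocks of $m$ sites with a uniformly random offset. Serve each block in the forward direction from the depot of its first site. With probability $m\omega$, end at the depot of its last site, and otherwise at the depot of the following site. Each route serves $Q$ customers, and the expected arc vector is again $x$. □
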